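\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Om}{\Omega_{\beta,\phi,\tau}}
\newcommand{\Oab}{\Omega_{a,b}}
\DeclareMathOperator{\cro}{cr}

\title[Footrule, tau and the value at a point]{The exact region determined by Spearman's footrule, Kendall's tau and the value of a copula at a point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every point $(a,b)$ of the unit square we find all triples $(C(a,b),\phi(C),\tau(C))$, where $C$ is a bivariate copula, $\phi$ is Spearman's footrule and $\tau$ is Kendall's tau.
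Ferbar Tratar et al.\ proved that the value at the center, that is, Blomqvist's beta, does not restrict $\tau$ when $\phi$ is known.
We show how far this property extends.
At an interior point it holds if and only if $a=b$, and at every other interior point even the three two-dimensional projections together fail to determine the region.
Among the concordance measures induced by an invariant measure on the square, a class containing Spearman's rho and Gini's gamma, it holds for Blomqvist's beta only.
We also reduce from twelve to seven the number of strips that shuffles of $M$ need to fill the $(\beta,\phi,\tau)$-region, and prove that six strips are not enough.
\end{abstract}

\maketitle

\section{Introduction}

Partial knowledge of a dependence structure often consists of a few rank correlations and a joint probability, such as the probability that two variables both stay below given quantiles.
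Exact regions tell us when these numbers are compatible.
With three numbers, a basic question is whether it suffices to check them two at a time.
We answer this question for Spearman's footrule, Kendall's tau and an arbitrary pair of quantiles.

Let $\II=[0,1]$, let $\CC$ be the set of bivariate copulas, and let $M$, $W$ and $\Pi$ be the upper and lower Fr\'echet--Hoeffding bounds and the product copula \cite{Nels}.
We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$.
Kendall's tau, Spearman's footrule and Blomqvist's beta are
\[
\tau(C)=4\int_{\II^2}C\de C-1,\qquad
\phi(C)=6\int_0^1C(t,t)\de t-2,\qquad
\beta(C)=4C(\tfrac12,\tfrac12)-1.
\]

Each pair among $C(a,b)$, $\phi$ and $\tau$ is well understood.
Kokol Bukov\v{s}ek and Stopar \cite{KS} showed that the $(\phi,\tau)$-region is given by $-\frac12\le\phi\le1$ and
\begin{equation}\label{eq:KS}
\ell(\phi)\le\tau\le u(\phi),\qquad\text{where}\quad
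\ell(\phi)\coloneqq\tfrac43\phi-\tfrac13,\quad u(\phi)\coloneqq\tfrac23\phi+\tfrac13.
\end{equation}
This is the copula form of the Diaconis--Graham inequalities \cite{DG}.
The sharp bounds for $C(a,b)$ given $\tau$ were found in \cite{NQRU}, and those given $\phi$ in \cite{KKMO21}.
For triples, the region of $\phi$, $\tau$ and Gini's gamma was obtained in \cite{KLMS}, and the region $\Om$ of $\beta$, $\phi$ and $\tau$ by Ferbar Tratar et al.\ \cite{FT}.

The last result has a striking form.
Call a function $\kappa\colon\CC\to\RR$ \emph{free} if, for every attainable pair of values of $\kappa$ and $\phi$, the copulas with these two values attain every $\tau\in[\ell(\phi),u(\phi)]$.
The main theorem of \cite{FT} says that $\beta$, or equivalently $C\mapsto C(\frac12,\frac12)$, is free.
To see how far this can be extended, we determine
\[
\Oab\coloneqq\{(C(a,b),\phi(C),\tau(C))\mid C\in\CC\}
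\]
for all $(a,b)\in\II^2$.

Given a value $\theta\in[W(a,b),M(a,b)]$, put
\[
m\coloneqq M(a,b)-\theta,\qquad h\coloneqq|a-b|,
\]
and let $p\le q$ be the numbers $\theta$ and $1-a-b+\theta$ in increasing order.
If $C(a,b)=\theta$, the four quadrants at $(a,b)$ have masses $p$, $q$, $m$ and $m+h$, so $2m+p+q+h=1$.
Define
\begin{align*}
G_{\max}&\coloneqq m(1-m)+(p+q)h+\tfrac14\bigl[(p-h)_+^2+(q-h)_+^2+(h-p-q)_+^2\bigr],\\
N&\coloneqq m(1-m)+\tfrac12(p^2+q^2+h^2),\\
Q(v,w)&\coloneqq(p-v-w)^2+(h-q-v)^2,\\
R(c)&\coloneqq\min\bigl\{Q(v,w)\mid v,w\ge0,\ qv+\tfrac12w^2\le c\bigr\}\qquad(c\ge0).
\end{align*}
The function $R$ is nonincreasing. For $h\le q$ it equals $(q-h)^2+(p-\sqrt{2c})_+^2$, see \eqref{eq:Rexplicit}.
We express $\phi$ and $\tau$ through
\begin{equation}\label{eq:coords}
G\coloneqq\frac{1-\phi}{6},\qquad c\coloneqq\frac{\tau-\ell(\phi)}4,\qquad n\coloneqq\frac{u(\phi)-\tau}4.
\end{equation}
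Then $G=c+n$, and \eqref{eq:KS} says that $c,n\ge0$. Our main result is the following.

\begin{theorem}[Exact region at an arbitrary point]\label{thm:main}
Let $(a,b)\in\II^2$. A triple $(\theta,\phi,\tau)\in\RR^3$ lies in $\Oab$ if and only if $W(a,b)\le\theta\le M(a,b)$, $c\ge0$, $n\ge0$ and
\begin{gather}
m(m+h)\le G\le G_{\max},\tag{A}\label{eq:A}\\
n\ge m\Bigl(m+h-\tfrac12-\sqrt{\tfrac14-G}\Bigr),\tag{B}\label{eq:B}\\
n\le N-\tfrac14R(c).\tag{C}\label{eq:C}
\end{gather}
\end{theorem}

Condition \eqref{eq:A} is the known relation between $\theta$ and $\phi$ \cite[Section~4]{KKMO21}.
Conditions \eqref{eq:B} and \eqref{eq:C} involve all three quantities and are, to our knowledge, new.
For fixed $\theta$ and $\phi$, the first bounds $\tau$ from above and the second from below.
Both are redundant for $h=0$, so the case $a=b=\frac12$ is the theorem of \cite{FT}.

One may also try to replace $\beta$ by another concordance measure.
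Following \cite{EMT}, we consider the \emph{measure-induced} concordance measures
\[
\kappa(C)=\int_{(0,1)^2}(C-\Pi)\de\mu.
\]
Here $\mu$ is a positive Borel measure on $(0,1)^2$, possibly infinite, which is invariant under the eight symmetries of the square and satisfies $\int(M-\Pi)\de\mu=1$.
Spearman's rho, Gini's gamma and Blomqvist's beta are examples. See \cite{ET} for the connection with concordance measures of degree one.

\begin{theorem}[Limits of freeness]\label{thm:free}\leavevmode
\begin{enumerate}
\item[(i)] For $(a,b)\in(0,1)^2$, the function $C\mapsto C(a,b)$ is free if and only if $a=b$.
If $a\ne b$, there is a triple outside $\Oab$ in which any two coordinates are jointly attained by a copula.
\item[(ii)] Blomqvist's beta is the only measure-induced concordance measure that is free.
\end{enumerate}
\end{theorem}

The construction in \cite{FT} fills $\Om$ with shuffles of $M$ having at most twelve strips. We find the optimal number.

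\begin{theorem}[Seven strips]\label{thm:seven}
Shuffles of $M$ with at most seven strips attain all of $\Om$.
For all $\tau<\frac18$ sufficiently close to $\frac18$, the point $(0,-\frac5{16},\tau)\in\Om$ is not attained by a shuffle with at most six strips.
\end{theorem}

In the proofs we view a point $(x,y)$ as an arc joining $x$ and $y$.
Then $c$ measures the pairs of arcs that cross and $n$ the pairs that are nested.
This viewpoint comes from the combinatorics of permutations \cite{Cort,GP}.
The main step is \eqref{eq:C}. After unnecessary crossings are removed, it becomes an inequality for three Lipschitz functions on $[a,b]$.
The same argument gives a sharp remainder term in the lower bound of \eqref{eq:KS}, see Corollary~\ref{cor:stab}.

Section~\ref{sec:prelim} contains the tools.
We prove \eqref{eq:B} and \eqref{eq:C} in Section~\ref{sec:bounds} and construct extremal copulas in Section~\ref{sec:real}.
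Theorems~\ref{thm:main} and~\ref{thm:free} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:seven} in Section~\ref{sec:seven}.
Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

For $C\in\CC$, let $G(C)$, $c(C)$ and $n(C)$ be given by \eqref{eq:coords}, and let $I(C)\coloneqq\frac14(1-\tau(C))$, so that $I=G+n$.
Let $(X,Y)$ and $(X',Y')$ be independent with distribution function $C$. The \emph{profile} of $C$ is
\[
g(t)\coloneqq t-C(t,t)=\PP(X\le t<Y)=\PP(Y\le t<X).
\]
It is nonnegative and $1$-Lipschitz, it vanishes at $0$ and $1$, and
\[
G(C)=\int_0^1g(t)\de t=\EE(Y-X)_+=\EE(X-Y)_+.
\]

Conversely, let $g\ge0$ be $1$-Lipschitz with $g(0)=g(1)=0$, and put $\delta(t)=t-g(t)$.
The symmetric functions given for $x\le y$ by
\[
B_g(x,y)\coloneqq x-\min_{[x,y]}g,\qquad
K_g(x,y)\coloneqq\min\bigl\{x,\tfrac12(\delta(x)+\delta(y))\bigr\}
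\]
are copulas with profile $g$, and $B_g\le C$ for every copula $C$ with profile $g$.
They are the \emph{Bertino copula} \cite{FN02} and the \emph{diagonal copula} \cite{FN97}.

The next lemma is a continuous version of standard identities for permutations.

\begin{lemma}[Crossings and nestings]\label{lem:cn}
For every $C\in\CC$,
\begin{align*}
c(C)&=\PP(X<X'<Y<Y')+\PP(Y<Y'<X<X'),\\
n(C)&=\PP(X<X'\le Y'<Y)+\PP(Y<Y'<X'<X).
\end{align*}
\end{lemma}

\begin{proof}
We have $I=\EE[X'-C(X',Y')]=G+\EE[(M-C)(X',Y')]$.
The value $(M-C)(x,y)$ is $\PP(X<x,Y>y)$ for $x\le y$ and $\PP(Y<y,X>x)$ for $y<x$. This gives the formula for $n=I-G$.
Since $X'$ is uniform,
\[
G=\EE g(X')=\PP(X<X'<Y,\ X'\le Y')+\PP(Y<X'<X,\ Y'<X').
\]
Split both events according to the order of $Y$ and $Y'$.
Up to exchanging the two vectors, the four resulting events are those in the statement. Hence the formula for $c=G-n$ follows.
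\end{proof}

Part (i) of the following lemma is known, cf.\ \cite{FN02,KS}. We include the short argument.

\begin{lemma}\label{lem:extreme}\leavevmode
\begin{enumerate}
\item[(i)] For every profile $g$ we have $c(B_g)=0$.
\item[(ii)] If $|g'|=1$ almost everywhere, then at most one copula has profile $g$ and $n=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x<y$ we have $\PP(X<x<Y<y)=g(x)-\min_{[x,y]}g$.
Near a point where this is positive, the minimum does not depend on $x$, so $B_g$ has no mass there.
Thus the first term of $c(B_g)$ in Lemma~\ref{lem:cn} is zero, and by symmetry so is the second.

(ii) We have $g(t)=\PP(X<Y,X\le t)-\PP(X<Y,Y\le t)$.
Both terms have derivatives in $[0,1]$, so these derivatives must be $(g')_+$ and $(g')_-$.
Hence $g$ determines the marginals of the mass above the diagonal, and this mass is $\frac12$.
If $n=0$, two points above the diagonal are almost surely concordant, so the two marginals are coupled comonotonically.
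The same argument determines the mass below the diagonal.
\end{proof}

A \emph{shuffle of $M$} with $k$ strips is given by widths $s=(s_1,\dots,s_k)$, which are nonnegative and sum to $1$, a permutation $\pi$ and signs $\varepsilon_1,\dots,\varepsilon_k$.
It is the distribution function of $(X,f(X))$, where $X$ is uniform and $f$ cuts $\II$ into consecutive intervals of lengths $s_i$, moves the $i$th interval to position $\pi(i)$, and reverses it if $\varepsilon_i=-1$.
We write $M^+(s;\pi)$ or $M^-(s;\pi)$ if all signs are $1$ or all are $-1$.
Let $d_i$ be the \emph{shift} of the $i$th strip, that is, the signed displacement of its midpoint. Then
\begin{equation}\label{eq:shuffle}
G=\sum_i s_i(d_i)_++\frac14\sum_{\varepsilon_i=-1}(s_i-|d_i|)_+^2,\qquad
I=\frac12\sum_{\varepsilon_i=-1}s_i^2+\sum_{\substack{i<j\\ \pi(i)>\pi(j)}}s_is_j.
\end{equation}
The first formula holds because on the $i$th strip $Y-X$ equals $d_i$ if $\varepsilon_i=1$ and is uniform on $[d_i-s_i,d_i+s_i]$ otherwise.
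The second counts discordant pairs, see \cite[Lemma~3.1]{FT}.

We will use the exchangeable and radially symmetric shuffles
\[
D_r\coloneqq M^+\bigl((r,\tfrac12-2r,r,r,\tfrac12-2r,r);(3,5,1,6,2,4)\bigr),\qquad 0\le r\le\tfrac14,
\]
from \cite{KLMS,FT}. They satisfy $(\beta,\phi,\tau)=(8r-1,12r^2-\frac12,8r^2)$ by \cite[Proposition~3.3]{FT}, so $n(D_r)=0$.

Transposition and passage to the survival copula preserve $\phi$ and $\tau$. If $(a,b)$ is moved accordingly, they also preserve $m,h,p,q$.
We therefore assume from now on that $a\le b$ and $a+b\le1$, so that
\[
\theta=p,\qquad a=m+p,\qquad b=m+p+h=1-m-q.
\]
Let $\CC_\theta\coloneqq\{C\in\CC\mid C(a,b)=\theta\}$.
By \cite[Theorem~3.2.3]{Nels}, its smallest and largest elements are
\[
\underline C=M^-\bigl((m,p,q,m+h);(4,2,3,1)\bigr),\qquad
\overline C=M^+\bigl((p,m,m+h,q);(1,3,2,4)\bigr).
\]
Formula \eqref{eq:shuffle} gives $G(\underline C)=G_{\max}$ and $G(\overline C)=m(m+h)$.
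Since $G$ is affine and order-reversing, \eqref{eq:A} describes the exact range of $G$ on $\CC_\theta$. In particular $G_{\max}\le G(W)=\frac14$.

\section{Bounding the region $\Oab$}\label{sec:bounds}

\begin{proposition}[Upper bound for $\tau$]\label{prop:B}
Every $C\in\CC_\theta$ satisfies \eqref{eq:B}.
\end{proposition}

\begin{proof}
Put $s=\PP(a<X\le Y\le b)$. Since $\PP(X\le a,Y>b)=m$, Lemma~\ref{lem:cn} gives $n\ge ms$. The number $H=\max g\le\frac12$ satisfies
\[
H\le\PP(X<Y)\le\PP(X\le a\text{ or }Y>b)+s=1-m-h+s.
\]
On the other hand, $g(t)\le\min\{t,1-t,H\}$ gives $G\le H(1-H)$, that is, $H\ge\frac12-\sqrt{\frac14-G}$. These three inequalities imply \eqref{eq:B}.
\end{proof}

For the lower bound we first remove the crossings that the condition $C(a,b)=\theta$ does not require.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $C\in\CC_\theta$ have profile $g$. There are nonnegative $1$-Lipschitz functions $\lambda,\rho,\sigma$ on $[a,b]$ such that $g=m+\lambda+\rho+\sigma$ on $[a,b]$ and
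\begin{enumerate}
\item[(i)] $\lambda$ is nonincreasing, $\rho$ is nondecreasing, and $\lambda(b)=\rho(a)=\sigma(a)=\sigma(b)=0$;
\item[(ii)] $\lambda$ and $\rho$ are constant on each component of $\{\sigma>0\}$;
\item[(iii)] $Z\coloneqq\int_a^b\lambda\rho'\de t=-\int_a^b\rho\lambda'\de t$ satisfies $Z\le c(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_0$ be the restriction of the law of $(X,Y)$ to the closed triangle $\{x\le y\}$, whose points we call arcs.
Consider all measures $\nu$ on this triangle that have the same marginals as $\nu_0$ and satisfy $\nu\{x\le a,y>b\}=m$. For each of them
\[
\nu\{x\le t<y\}=\nu\{x\le t\}-\nu\{y\le t\}=g(t).
\]
Put $\cro(\nu)\coloneqq(\nu\otimes\nu)\{x<x'<y<y'\}$.
The marginals have no atoms, so this set of measures is weakly compact and $\cro$ is continuous on it.
Let $\nu$ minimize $\cro$. By Lemma~\ref{lem:cn}, $\cro(\nu)\le\cro(\nu_0)\le c(C)$.

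We claim that the support of $\nu$ contains no arcs $(x,y)$ and $(x',y')$ such that
\begin{equation}\label{eq:forbidden}
x<x'<y<y'\qquad\text{and}\qquad(x>a\ \text{ or }\ y'<b).
\end{equation}
Suppose that it does.
Take measures $\nu_1,\nu_2\le\nu$ of the same mass $\epsilon>0$, carried by neighborhoods of the two arcs so small that \eqref{eq:forbidden} persists.
Let $(X_i,Y_i)$, $i=1,2$, be independent with laws $\nu_i/\epsilon$.
Replace $\nu_1$ and $\nu_2$ by $\epsilon$ times the laws of $(X_1,Y_2)$ and $(X_2,Y_1)$.
This preserves the marginals, and none of these four measures charges $\{x\le a,y>b\}$.

A third arc, with endpoints different from $X_1<X_2<Y_1<Y_2$, covers a consecutive subset of these four points. It crosses an arc precisely when it covers exactly one of its endpoints.
If the subset has $0$ or $4$ elements, it crosses none of the old or new arcs.
If the subset has $1$ or $3$ elements, it crosses one old arc and one new arc.
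If the subset has $2$ elements, it crosses both old arcs.
So the crossings with $\nu-\nu_1-\nu_2$ do not increase.
Moreover, $\cro(\nu_1+\nu_2)\ge\epsilon^2$.
The two new measures do not cross each other, and each of them, being a product measure, has $\cro=\epsilon^2/4$.
Hence $\cro$ decreases strictly, which proves the claim.

For $t\in[a,b]$ define
\begin{gather*}
\lambda(t)=\nu\{x\le a,\ t<y\le b\},\qquad
\rho(t)=\nu\{a<x\le t,\ y>b\},\\
\sigma(t)=\nu\{a<x\le t<y\le b\}.
\end{gather*}
The decomposition of $g$ and (i) are immediate. The functions are $1$-Lipschitz because both marginals of $\nu$ are dominated by Lebesgue measure.
If $\sigma(t)>0$, the support contains an arc $(x,y)$ with $a<x<t<y<b$.
By the claim, no arc of the support starts in $[0,a]$ and ends between $x$ and $y$, and none starts between $x$ and $y$ and ends in $(b,1]$. This gives (ii).
Finally, the two integrals in (iii) agree by integration by parts, and
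\[
Z=(\nu\otimes\nu)\{x\le a<x'<y\le b<y'\}\le\cro(\nu).\qedhere
\]
\end{proof}

\begin{lemma}[Area and crossings]\label{lem:area}
In the setting of Lemma~\ref{lem:uncross}, put $\eta=\lambda+\rho$, $e=\min\eta$ and $H=\max\eta$.
Let $k\le j$ be the values $\eta(a),\eta(b)$ in increasing order, and put $\alpha=k-e$ and $\tilde h=h-\alpha$.
Then $H-j\le e$, $H\le\tilde h$, and
\begin{align}
Z&\ge\tfrac12e^2+\int_j^H(z-e)\de z,\label{eq:Z}\\
\int_a^b(\eta+\sigma)\de t&\le Z+\tfrac12(k^2+j^2)+\tfrac14(\tilde h+H)^2-\tfrac12(e^2+j^2+H^2).\label{eq:area}
\end{align}
\end{lemma}

\begin{proof}
Reversing the interval $[a,b]$ and exchanging $\lambda$ with $\rho$ preserves (i), (ii) and $Z$.
So we may assume that $\lambda(a)=\eta(a)=k$ and $\rho(b)=\eta(b)=j$. Integrals without limits are taken over $[a,b]$.

Let $\omega=(\eta')_-$. Almost everywhere, $\omega\le-\lambda'$ and $\omega\le1-\rho'$.
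The function $\eta$ descends from $k$ to $e$ between $a$ and a minimum point, and from $H$ to $j$ between a maximum point and $b$.
The ranges $(e,k)$ and $(j,H)$ are disjoint. A change of variables therefore gives
\begin{equation}\label{eq:down}
\int\psi(\eta)\,\omega\ge\int_e^k\psi(z)\de z+\int_j^H\psi(z)\de z
\end{equation}
for every continuous $\psi\ge0$ on $[e,H]$.

For $\psi=1$ we get $\alpha+H-j\le\int\omega\le-\int\lambda'=k$, so $H-j\le e$.
The nonnegative function $1-\rho'-\omega$ equals $1$ on $\{\sigma>0\}$ by (ii).
Hence this set has length at most $h-j-(\alpha+H-j)=\tilde h-H$. In particular $H\le\tilde h$.
A component of length $l$ contributes at most $l^2/4$ to $\int\sigma$, so
\begin{equation}\label{eq:sigma}
\int\sigma\le\tfrac14(\tilde h-H)^2.
\end{equation}

For $\psi(z)=z-e$, inequality \eqref{eq:down} gives
\[
Z=\int(\eta-e)(-\lambda')+ek-\tfrac12k^2
\ge\tfrac12(k-e)^2+\int_j^H(z-e)\de z+ek-\tfrac12k^2,
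\]
which is \eqref{eq:Z}.
Finally, $\int\eta\rho'=Z+\frac12j^2$, and \eqref{eq:down} with $\psi(z)=H-z$ gives
\begin{align*}
\int\eta&=Z+\tfrac12j^2+H(h-j)-\int(H-\eta)(1-\rho')\\
&\le Z+\tfrac12j^2+H(h-j)-H\alpha+\tfrac12(k^2-e^2)-\tfrac12(H-j)^2\\
&=Z+\tfrac12(k^2+j^2)+H\tilde h-\tfrac12(e^2+j^2+H^2).
\end{align*}
Adding \eqref{eq:sigma} proves \eqref{eq:area}.
\end{proof}

\begin{proposition}[Lower bound for $\tau$]\label{prop:C}
Every $C\in\CC_\theta$ satisfies \eqref{eq:C}.
\end{proposition}

\begin{proof}
We keep the notation of the two lemmas. From $g(a)\le a$ and $g(b)\le1-b$ we get $\eta(a)\le p$ and $\eta(b)\le q$, hence $j\le q$.
Integrating $g(t)\le\min\{t,g(a)+a-t\}$ over $[0,a]$ gives
\[
\int_0^ag\le\tfrac14(a+g(a))^2-\tfrac12g(a)^2
=\tfrac12m^2+mp+\tfrac14(p+\eta(a))^2-\tfrac12\eta(a)^2.
\]
The same bound holds on $[b,1]$ with $q$ and $\eta(b)$.
Since $p\le q$, pairing $p$ with $k$ and $q$ with $j$ can only increase the sum. Thus
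\[
\int_0^ag+\int_b^1g+mh\le m(1-m)+\tfrac14(p+k)^2+\tfrac14(q+j)^2-\tfrac12(k^2+j^2).
\]
Put $\tilde p=p+\alpha$, so that $p+k=\tilde p+e$.
Add \eqref{eq:area} and apply the identity $\frac14(x+y)^2-\frac12y^2=\frac12x^2-\frac14(x-y)^2$ three times. We obtain
\begin{equation}\label{eq:squares}
G-Z\le m(1-m)+\tfrac12(\tilde p^2+q^2+\tilde h^2)-\tfrac14\bigl[(\tilde p-e)^2+(q-j)^2+(\tilde h-H)^2\bigr].
\end{equation}

Now let $v=(H-q)_+$ and $w=e-v$. Since $v\le H-j\le e$, we have $0\le w\le e\le H\le\tilde h$.
By \eqref{eq:Z} and $e\le j\le q$,
\[
qv+\tfrac12w^2=\tfrac12e^2+\int_q^{q+v}(z-e)\de z\le Z\le c,
\]
so $Q(v,w)\ge R(c)$. Furthermore,
\[
(\tilde h-q-v)^2\le(q-j)^2+(\tilde h-H)^2.
\]
Indeed, $q+v=H$ if $H\ge q$, and otherwise $v=0$ and $-(q-j)\le\tilde h-q\le\tilde h-H$.
Since $n=G-c\le G-Z$, inequality \eqref{eq:squares} now yields
\begin{align*}
n&\le m(1-m)+\tfrac12(\tilde p^2+q^2+\tilde h^2)-\tfrac14\bigl[(\tilde p-v-w)^2+(\tilde h-q-v)^2\bigr]\\
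&=N-\tfrac14Q(v,w)-\tfrac12\alpha\,(q-p+\tilde h-w)\\
&\le N-\tfrac14R(c).\qedhere
\end{align*}
\end{proof}

\section{Realizing the top and bottom surfaces of the region $\Oab$}\label{sec:real}

\begin{proposition}[Realizing the top surface]\label{prop:top}
For every $G_0\in[m(m+h),G_{\max}]$ there is $C\in\CC_\theta$ with $G(C)=G_0$ for which $n(C)=0$ or equality holds in \eqref{eq:B}.
\end{proposition}

\begin{proof}
For arbitrary widths, \eqref{eq:shuffle} shows that $M^+(s;(1,4,6,2,7,3,5,8))$ has
\begin{equation}\label{eq:nonest}
G=I=s_2(s_4+s_6)+s_3(s_4+s_6+s_7)+s_5(s_6+s_7),
\end{equation}
and hence $n=0$. Take
\[
s=(p_0,p_1,m,p_2,q_1,m+h,q_2,q_0),\qquad p_0+p_1+p_2=p,\quad q_0+q_1+q_2=q.
\]
The first four strips fill $[0,a]$ and the first four positions fill $[0,b]$, so the shuffle lies in $\CC_\theta$.
For $p_0=p$ and $q_0=q$ we get $G=m(m+h)$.
For $p_0=q_0=0$, $p_2=\frac12(p-h)_+$ and $q_2=\frac12(q-h)_+$ we get
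\[
G=(m+h)(m+p+q)+p_2(p_1-h)+q_2(q_1-h)=G_{\max}-\tfrac14(h-p-q)_+^2.
\]
All intermediate values occur by continuity, which settles the case $h\le p+q$.

If $h>p+q$, the remaining values form the interval $[(m+h)(m+p+q),\frac14]$.
For $0\le z\le\frac12(h-p-q)$ the shuffle
\[
M^+\bigl((p,m,z,q,m+h-z);(2,4,3,5,1)\bigr)
\]
lies in $\CC_\theta$. With $H=m+p+q+z\le\frac12$, it has $G=H(1-H)$ and $n=mz$ by \eqref{eq:shuffle}.
Thus equality holds in \eqref{eq:B}, and $G$ runs through the remaining interval.
\end{proof}

Call $(v,w)$ \emph{admissible} if $0\le v\le p$, $0\le w\le q$ and $v+w\le h$. For such a pair let
\begin{gather*}
S_{v,w}\coloneqq M^-\bigl((m,v,p-v,q,h-v-w,v+w,m);(7,5,3,6,4,2,1)\bigr),\\
\Gamma(v,w)\coloneqq(p-v-w)_+^2+(q-h)_+^2+(h-q-v)_+^2.
\end{gather*}

\begin{lemma}\label{lem:S}
For admissible $(v,w)$ we have $S_{v,w}\in\CC_\theta$ and $n(S_{v,w})=N-\frac14\Gamma(v,w)$.
If $\Gamma(v,w)=Q(v,w)$, then $c(S_{v,w})=qv+\frac12w^2$.
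If $v=p$ or $v+w=h$, then $S_{v,w}=\underline C$.
\end{lemma}

\begin{proof}
The first three strips fill $[0,a]$ and the first five positions fill $[0,b]$, so $S_{v,w}(a,b)=p$. The shifts are
\[
1-m,\quad p+h-v,\quad w,\quad h,\quad w-q,\quad v+w-p-q-h,\quad m-1.
\]
By \eqref{eq:shuffle},
\begin{align*}
G&=m(1-m)+v(p+h-v)+(p-v)w+qh+\tfrac14\Gamma(v,w),\\
I&=\tfrac12-pq-(p-v)(h-v-w).
\end{align*}
Using $\frac12=2m(1-m)+\frac12(p+q+h)^2$, we get $n=I-G=N-\frac14\Gamma$ and
$c=G-n=qv+\frac12w^2+\frac12(\Gamma-Q)$.
If $v=p$ or $v+w=h$, then the third or the fifth strip vanishes, and the others merge into the four strips of $\underline C$.
\end{proof}

\begin{proposition}[Realizing the bottom surface]\label{prop:bottom}
For every $G_0\in[m(m+h),G_{\max}]$ there is $C\in\CC_\theta$ with $G(C)=G_0$ for which $c(C)=0$ or equality holds in \eqref{eq:C}.
\end{proposition}

\begin{proof}
The profiles of $\overline C$ and $S_{0,0}$ equal $m$ at $a$ and are at least $m$ on $[a,b]$.
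Hence $B_g\in\CC_\theta$ for every convex combination $g$ of these two profiles.
By Lemma~\ref{lem:extreme}(i), this covers all $G_0\le G(S_{0,0})$.

For the other values it suffices to find a continuous path of admissible pairs, leading from $(0,0)$ to a pair with $v=p$ or $v+w=h$, along which
\begin{equation}\label{eq:path}
\Gamma(v,w)\le R(c(S_{v,w})).
\end{equation}
Indeed, Lemma~\ref{lem:S} and Proposition~\ref{prop:C} then give equality in \eqref{eq:C}, while $G$ moves continuously from $G(S_{0,0})$ to $G_{\max}$.

\emph{Case $h\le q$.} We first show that
\begin{equation}\label{eq:Rexplicit}
R(\tfrac12z^2)=(q-h)^2+(p-z)_+^2\qquad(z\ge0).
\end{equation}
The pair $(0,\min\{z,p\})$ attains this value. Conversely, let $v,w\ge0$ and $qv+\frac12w^2\le\frac12z^2$.
Then $(h-q-v)^2\ge(q-h)^2$, which settles the case $z\ge p$.
If $z<p$, then $w\le z<q$ and $qv\le\frac12(z+w)(z-w)\le q(z-w)$. So $v+w\le z$, and \eqref{eq:Rexplicit} follows.

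Take the path $(0,w)$, $0\le w\le h$.
For $w\le p$ we have $\Gamma=Q$ and $c=\frac12w^2$. For $w>p$ we have $\Gamma=(q-h)^2$.
In both cases \eqref{eq:Rexplicit} gives \eqref{eq:path}.

\emph{Case $h>q$.} If $p=0$, then $S_{0,0}=\underline C$ and no values remain. Let $p>0$.
For $0\le t\le pq$, let $(v_t,w_t)$ attain the minimum defining $R(t)$.
It is unique because $Q$ is strictly convex and the feasible set is convex.
It is continuous in $t$, because the feasible set is the image of a fixed compact set under $(v,w)\mapsto(tv,\sqrt t\,w)$.

Clearly $v_t\le p$. Hence $v_t+w_t\le p$, since otherwise decreasing $w_t$ would decrease $Q$.
Also $v_t\le h-q$. Otherwise the pair $(v_t-\epsilon,w_t+\epsilon)$ would have smaller $Q$ for small $\epsilon>0$, and it would be feasible because $w_t+\epsilon\le p\le q$.
So $(v_t,w_t)$ is admissible and $\Gamma=Q=R(t)$ there.
By Lemma~\ref{lem:S}, $c(S_{v_t,w_t})\le t$, and \eqref{eq:path} follows since $R$ is nonincreasing.

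The path starts at $(0,0)$. If $h\ge p+q$, it ends at $(p,0)$, as required.
If $h<p+q$, it ends at $(h-q,p+q-h)$, which is feasible for $t=pq$ and has $Q=0$.
We then keep $v=h-q$ and increase $w$ to $q$. On this last segment $\Gamma=0$, and at its end $v+w=h$.
\end{proof}

\section{Proof of the main result and some corollaries}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions are necessary by Section~\ref{sec:prelim} and Propositions~\ref{prop:B} and~\ref{prop:C}.
Conversely, let $(\theta,\phi,\tau)$ satisfy them.
Let $C_+$ and $C_-$ be given by Propositions~\ref{prop:top} and~\ref{prop:bottom} for $G_0=G$.
By \eqref{eq:B} and $n\ge0$ we have $n(C_+)\le n$.
We also have $c(C_-)\le c$. Otherwise $c(C_-)>0$, so $C_-$ attains equality in \eqref{eq:C}, and
\[
G=c(C_-)+N-\tfrac14R(c(C_-))>c+N-\tfrac14R(c)\ge c+n=G,
\]
which is impossible. Therefore $\tau(C_-)\le\tau\le\tau(C_+)$.
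All convex combinations of $C_-$ and $C_+$ have value $\theta$ at $(a,b)$ and footrule $\phi$. By continuity, one of them has Kendall's tau equal to $\tau$.
\end{proof}

\begin{example}
Both new conditions can be binding. Let $C(\frac14,\frac34)=0$ and $\phi=-\frac12$.
The pairwise regions allow every $\tau\in[-1,0]$, whereas by \eqref{eq:B} the largest possible value is $-\frac14$.

Now let $C(\frac13,\frac23)=\frac13$ and $\phi=-\frac16$, so that $m=0$, $p=q=h=\frac13$ and $G=\frac7{36}$.
The pairwise regions allow $\tau=-\frac59$.
By \eqref{eq:Rexplicit}, condition \eqref{eq:C} is equivalent to $\sqrt{2c}\ge\frac13(\sqrt3-1)$. The smallest possible value of $\tau$ is therefore $\frac19(3-4\sqrt3)\approx-0.436$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:free}(i)]
Let $h=0$. The right-hand side of \eqref{eq:B} is nonpositive because $m\le\frac12$.
Moreover, $N-\frac14R(c)\ge N-\frac14Q(0,0)=G_{\max}$, so \eqref{eq:C} follows from \eqref{eq:A} and $n\le G$.
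By Theorem~\ref{thm:main}, the function $C\mapsto C(a,a)$ is free.

Let $h>0$ and take $\theta=M(a,b)$. Then $m=0$, and $p>0$ because the point is interior. Put
\[
\tau=\tau(\underline C)=4pq-1,\qquad\phi=3pq-\tfrac12.
\]
The pair $(\theta,\tau)$ is attained by $\underline C$, and $(\phi,\tau)$ is attained because $\tau=\ell(\phi)$.
We have $c=0$ and $0\le2G=I(\underline C)\le2G(\underline C)$, so \eqref{eq:A} holds and $(\theta,\phi)$ is attained as well.
However, \eqref{eq:C} fails:
\[
N-\tfrac14R(0)=\tfrac14-\tfrac12p(q+h)<\tfrac14-\tfrac12pq=n.\qedhere
\]
\end{proof}

For part (ii) we need a stability version of the lower bound in \eqref{eq:KS}.
It also relates $\phi$ and $\tau$ jointly to non-exchangeability, which was compared with each of them separately in \cite{KKMO20}.
We write $C^t(x,y)=C(y,x)$.

\begin{corollary}[Sharp remainder term]\label{cor:stab}
Every copula $C$ with profile $g$ satisfies
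\[
\tau(C)-\ell(\phi(C))\ge2\|C-B_g\|_\infty^2\ge2\|C-C^t\|_\infty^2.
\]
For every $d\in[0,\frac13]$ there is a copula for which all three terms equal $2d^2$.
\end{corollary}

\begin{proof}
Forming the Bertino copula commutes with transposition and with passage to the survival copula, so it suffices to consider points with $a\le b$ and $a+b\le1$.
By Lemma~\ref{lem:uncross}(i) and (ii), $\min(\eta+\sigma)=\min\eta=e$. Hence
\[
C(a,b)-B_g(a,b)=\min_{[a,b]}g-m=e,
\]
and \eqref{eq:Z} gives $2e^2\le4c$. This is the first inequality.
The second holds because $B_g$ is symmetric and $C\ge B_g$.
For equality take $m=0$, $h=d$, $p=q=\frac12(1-d)$ and $C=S_{0,d}$.
Then $c=\frac12d^2$ by Lemma~\ref{lem:S}, while $C(a,b)=p$ and $C(b,a)=p-d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(ii)]
By (i), $\beta$ is free. Let $\kappa$ be free and induced by $\mu$.
Invariance gives $\int(\Pi-W)\de\mu=1$. Hence $M-W$ is $\mu$-integrable, $\kappa$ is continuous, and $\kappa(C)+1=\int(C-W)\de\mu$.

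A copula with $\phi=-\frac12$ has profile $\min\{t,1-t\}$. By Lemma~\ref{lem:extreme}(ii), $D_0$ is the only one with $\tau=0$.
Since $\phi(W)=-\frac12$, freeness forces $\kappa(D_0)=\kappa(W)$.
On $(0,\frac12)\times(\frac12,1)$ we have $D_0(x,y)=\min\{x,y-\frac12\}>W(x,y)$, so this square is $\mu$-null.
By invariance, $\mu$ is carried by the two lines $x=\frac12$ and $y=\frac12$.

On these lines every copula satisfies $C-W\le\min\{C(\frac12,\frac12),M-W\}$.
Also $D_r-W\ge\min\{r,M-W\}$ on them, by the symmetries of $D_r$ and because $D_r(t,\frac12)\ge\min\{r,t\}$ for $t\le\frac12$.
With $\Psi(z)\coloneqq\int\min\{z,M-W\}\de\mu$ we obtain
\begin{equation}\label{eq:Psi}
\kappa(C)+1\le\Psi\bigl(C(\tfrac12,\tfrac12)\bigr),\qquad\kappa(D_r)+1\ge\Psi(r).
\end{equation}
The function $\Psi$ is nondecreasing, and it is strictly increasing near $0$.

Suppose that $\mu$ is not concentrated at the center. By invariance, its support contains a point $(a,\frac12)$ with $0<a<\frac12$.
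Let $r>0$ be small, and let $C$ maximize $\kappa$ on the compact set of copulas with $\phi=\phi(D_r)$.
By freeness we may choose $C$ with $\tau(C)=\ell(\phi(C))$. Then $C=B_g$ by Corollary~\ref{cor:stab}. Write $\delta(t)=C(t,t)$.

From $\kappa(C)\ge\kappa(D_r)$ and \eqref{eq:Psi} we get $\delta(\frac12)\ge r$. The value of $\phi$ gives
\[
\int_0^{1/2}\delta(t)\de t\le\int_0^1\bigl(\delta(t)-W(t,t)\bigr)\de t=2r^2.
\]
As $\delta$ is $2$-Lipschitz, it follows that $\delta(\frac12)\le3r$.

The copula $K_g\ge B_g$ has the same footrule as $B_g$. By maximality the two agree $\mu$-almost everywhere, and by continuity they agree at $(a,\frac12)$.
So for some $t_0\in[a,\frac12]$,
\[
a-t_0+\delta(t_0)=B_g(a,\tfrac12)=K_g(a,\tfrac12)\ge\tfrac12r.
\]
Hence $\delta(t_0)\ge\frac12r$ and $t_0\le a+3r$. Since $\delta$ is nondecreasing,
\[
2r^2\ge\int_{t_0}^{1/2}\delta(t)\de t\ge\tfrac12r\bigl(\tfrac12-a-3r\bigr),
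\]
which is false for small $r$. Thus $\mu$ is a point mass at the center. Its weight is $4$ by normalization, so $\kappa=\beta$.
\end{proof}

\section{Realizing the region $\Om$ with seven strips}\label{sec:seven}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
\emph{Seven strips suffice.} Let $(\beta,\phi,\tau)\in\Om$, $m=\frac14(1-\beta)$ and $p=\frac12-m$.
By \eqref{eq:A}, $m^2\le G\le\frac14-\frac12p^2$. Consider the profiles
\[
g(t)=\bigl(\min\{t-z,\ 1-z-t,\ d+|t-p-d|\}\bigr)_+,
\]
where either $d=0$ and $0\le z\le p$, or $z=0$ and $0\le d\le m$.
All of them have $g(\frac12)=m$.
The integral of $g$ is $m^2$ for $(z,d)=(p,0)$ and $\frac14-\frac12p^2$ for $(z,d)=(0,m)$, so we can choose $(z,d)$ with $\int g=G$.
Every copula with this profile has the required values of $\beta$ and $\phi$.

The interval $[z,1-z]$ splits into consecutive, possibly degenerate, intervals $U_1,V_1,U_2,V_2$ on which $g$ has slopes $1,-1,1,-1$.
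Their lengths have the form $l_1+d$, $l_1$, $l_2$, $l_2+d$.
By a \emph{matching} we mean a piecewise isometric bijection $f\colon U_1\cup U_2\to V_1\cup V_2$ with $f(U_2)\subseteq V_2$, where finitely many points are ignored.
Two matchings $f_1,f_2$ define a shuffle that acts as $f_1$ on $U_1\cup U_2$, as $f_2^{-1}$ on $V_1\cup V_2$, and as the identity elsewhere.
Matchings move points to the right, so this shuffle has profile $g$.

The increasing matching $f^+$ has three pieces, of lengths $l_1$, $d$ and $l_2$.
Let $f^-$ be the matching with three decreasing pieces that sends the last part of $U_1$ of length $l_1$ onto $V_1$, sends $U_2$ onto the first part of $V_2$, and sends the rest of $U_1$ onto the rest of $V_2$.
The arcs of $f^+$ are never nested and those of $f^-$ never cross.
By Lemma~\ref{lem:cn}, the pair $(f^+,f^+)$ gives $\tau=u(\phi)$ and the pair $(f^-,f^-)$ gives $\tau=\ell(\phi)$.

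We can deform $f^+$ into $f^-$ with at most one additional piece at any time.
\begin{enumerate}
\item Reverse the pieces one after another. For each piece, map a growing initial segment decreasingly onto its former image.
\item Slide the preimage of $V_1$ from the left end of $U_1$ to the right end. Map the rest of $U_1$ decreasingly onto the first part of $V_2$.
\item Slide the image of $U_2$ from the right end of $V_2$ to the left end. Map the first part of $U_1$, of length $d$, decreasingly onto the rest of $V_2$.
\end{enumerate}
Deform $f_1$ first and $f_2$ afterwards. Kendall's tau changes continuously, so it takes every value in $[\ell(\phi),u(\phi)]$.
If $d>0$, then $z=0$ and at most $4+3$ strips are used.
If $d=0$, then $f^\pm$ have at most two pieces and only the first step is needed. With the two identity strips, at most $3+2+2$ strips are used.

\emph{Six strips do not suffice.} Otherwise there are shuffles $C_k$ with six strips, zero widths allowed, such that $\beta(C_k)=0$, $\phi(C_k)=-\frac5{16}$, $\tau(C_k)<\frac18$ and $\tau(C_k)\to\frac18=u(-\frac5{16})$.
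Passing to a subsequence, we may assume that they share the same permutation and signs and that their widths converge.
The limit is a shuffle $C$ with this permutation and these signs, and it has $\beta=0$, $G=\frac7{32}$ and $n=0$.

Every copula with $\beta=0$ has profile at most $\min\{t,1-t,\frac14+|t-\frac12|\}$, and this function has integral $\frac7{32}$.
It is therefore the profile of both $C$ and $D_{1/8}$, and Lemma~\ref{lem:extreme}(ii) gives $C=D_{1/8}$.
The map defining $D_{1/8}$ has five jumps, so its representation with six strips is unique.
Hence every $C_k$ has permutation $(3,5,1,6,2,4)$ and positive signs.
Formula \eqref{eq:nonest} with $s_1=s_8=0$ now gives $n(C_k)=0$, that is, $\tau(C_k)=\frac18$. This is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For an attainable pair $(\phi,\tau)$, the smallest and the largest $\theta$ allowed by Theorem~\ref{thm:main} are the best possible bounds at $(a,b)$ for copulas with both coefficients prescribed.
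Prescribing $\beta$ as well leads to a four-dimensional region that we have not determined.

Two further questions remain.
Theorem~\ref{thm:free}(ii) relies on the integral representation of $\kappa$, and it does not classify the free concordance measures outside that class.
Also, the twelve-strip shuffles of \cite{FT} are exchangeable and radially symmetric, while our seven-strip shuffles need not be.
If both symmetries are required, the optimal number of strips lies between seven and twelve.

\end{document}
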